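# Seasonality estimation for point-process time series with arbitrary trend

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks whether a trend, which changes only the number of points observed each day, can be mistaken for seasonality in where those points fall. For log-Gaussian point-process time series we show that it can. If the trend is unrestricted and the expected proportion of empty days is at most ε, the minimax risk for the seasonal shapes is of order

$$\min\left\{1,\ \frac1{\sqrt n}+\frac{\log\{1/(1-\varepsilon)\}}{\sqrt{\log n}}\right\},$$

uniformly in ε. The optimal estimator thins the data at several rates and extrapolates to intensities higher than the observed ones. The root-$n$ rate is recovered if the trend is bounded above or if the latent covariance is known.

## 1 Introduction

Event data, such as the check-out times at a bike station, are often split into daily point patterns $X_1,\ldots,X_n$. Gervini and Kopischke (2026) model these patterns as Cox processes whose log-intensities are sums of a trend, a seasonal function and stationary Gaussian noise. Their estimators require no model for the covariance of the noise, and attain the root-$n$ rate when the trend is periodic and parametric.

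The trend is often a nuisance. An analyst may want to know whether demand peaks at different hours on Sundays than on Mondays, without modelling the daily volumes. This appears to be easy. If the intensities were observed, centering each log-intensity would remove any trend. If there were no Gaussian noise, conditioning on the daily counts would do the same. Moreover, the seasonal shapes estimated by Gervini and Kopischke do not depend on the basis used for the trend (Section 4).

The literature on related problems points in the same direction. Poisson regression with fixed effects is a standard example of a model with no incidental-parameter problem (Hausman et al., 1984; Bonhomme et al., 2026), and its estimating equations remain valid under overdispersion (Wooldridge, 1999). Unknown sample-specific factors are profiled out in the analysis of sequencing counts (Clausen and Willis, 2024), and replicate-specific intercepts have been used for log-Gaussian Cox processes (Kuronen et al., 2020). However, we know of no result that determines the accuracy attainable uniformly over the unknown factors.

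The goal of this paper is to determine that accuracy. It turns out to be governed by the days on which nothing is observed. If any fixed positive proportion of the days may be empty, the optimal rate is $(\log n)^{-1/2}$. The root-$n$ rate holds if and only if this proportion is $O\{(\log n/n)^{1/2}\}$. Uniformly consistent estimation is possible if and only if the proportion of nonempty days is $\exp\{-o(\sqrt{\log n})\}$.

The lower bound rests on a selection effect known in astronomy as Malmquist bias (Malmquist, 1922), and on an invariance of exponential intensities also used by Bolthausen and Sznitman (1998). We combine these with moment matching, as in Wu and Yang (2019). The estimator borrows the idea of extrapolating in sampling effort from species estimation (Good and Toulmin, 1956; Orlitsky et al., 2016), and that of degrading the data before extrapolating from Cook and Stefanski (1994).

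Section 2 collects two standard tools and Section 3 presents the model. The estimator is constructed in Section 4 and the results are stated in Section 5. All proofs are in the Supplementary Material that follows the references.

## 2 Background on point processes and Gaussian fields

Let $R$ be a compact temporal or spatial region, scaled to have Lebesgue measure one. We write $X\sim\mathcal P(\lambda)$ for a Poisson process on $R$ with intensity $\lambda$. For bounded, possibly complex, functions $f$ and $k$, the Slivnyak–Mecke formula and the Poisson generating functional (Møller and Waagepetersen, 2004, ch. 3) give

$$E\sum_{u\in X}f(u)\prod_{u'\in X\setminus\{u\}}\{1-k(u,u')\}=\int f(u)\lambda(u)\exp\Big\{-\int k(u,u')\lambda(u')du'\Big\}du.\tag{1}$$

Next, let $Y$ and $Y'$ be jointly Gaussian, centered and continuous on $R$, with cross-covariance $\gamma$. Let $\phi$ and $\chi$ be bounded, continuously differentiable functionals on $C(R)$ with bounded derivatives. The derivatives are measures, which we equip with the total variation norm. Then

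$$|\mathrm{cov}\{\phi(Y),\chi(Y')\}|\le\|\gamma\|_\infty\int_0^1E\{\|D\phi(Y)\|\,\|D\chi(Y'_a)\|\}\,da,\tag{2}$$

where each $Y_a'$ is distributed as $Y'$. This follows from the identity

$$\mathrm{cov}\{f(Z),g(Z)\}=\int_0^1E\,\nabla f(Z)^T\nabla g\big(aZ+\sqrt{1-a^2}\,\tilde Z\big)\,da$$

for independent standard Normal vectors $Z,\tilde Z$ (Houdré et al., 1998), by passing to the limit in the uniformly convergent series expansion of $(Y,Y')$ (Adler and Taylor, 2007, ch. 3.1).

## 3 Seasonality models with arbitrary trend

Let $d\ge2$ be the seasonal period and $j(t)\in\{1,\ldots,d\}$ the season of day $t$, so that $j(t)\equiv t$ modulo $d$. The latent intensities follow the additive model

$$\log\Lambda_t(u)=c(t)+\mu(u)+\xi_{j(t)}^T\beta(u)+Y_t(u),\qquad\sum_{j=1}^d\xi_j=0,\tag{3}$$

where $c(1),\ldots,c(n)$ are arbitrary real numbers.

Constants in $u$ are absorbed by the trend, so we remove them from the spline basis. Thus $\beta:R\to\mathbb R^p$ is a fixed continuous function with $\int\beta=0$ and $\int\beta\beta^T=I$. The parameter of interest is $\xi=(\xi_1,\ldots,\xi_d)\in\mathbb R^{dp}$. It vanishes exactly when the normalized intensities $\Lambda_t/\int\Lambda_t$ have the same distribution in all seasons.

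We write $b=\sup_u\|\beta(u)\|\ge1$ and $\bar\beta=(1,\beta^T)^T$. The symbol $\mathrm{ave}_j$ denotes the average over the days $t\le n$ in season $j$.

The model will be restricted in Section 5 through three numbers:

- $B$ bounds the parameters other than the trend.
- $\sigma^2\in(0,B)$ is a lower bound for the variance of the random daily level.
- $\varepsilon\in(0,1)$ bounds the expected proportion of empty days.

We put $\ell=-\log(1-\varepsilon)$.

## 4 Estimation of seasonality

For continuous $f$ define

$$S(f)=\log\int e^f,\qquad G(f)=\int\beta e^f\Big/\int e^f .$$

In the working-likelihood equations of Gervini and Kopischke (2026) for season $j$, divide the equations for $\beta$ by the equation for the constant. The fitted trend cancels, and $G(\hat\mu_j)$ equals the mean of $\beta$ over all the points of that season. Days are therefore weighted by their counts, and a few very busy days can dominate.

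Weighting the nonempty days equally avoids this, but introduces a bias, because $Y_t$ affects both the shape of $\Lambda_t$ and the chance that $X_t$ is empty. We reduce this bias by estimating what would have been observed at higher intensities.

Let $b_0=b(B+1)+1$ and $\pi_z(u)=\exp\{-z^T\beta(u)-b_0\}$. For $\|z\|\le B$ this is a retention probability, and thinning with $\pi_{\xi_j}$ removes the seasonal component of season $j$. For a pattern $x$ and $q\in(0,1]$, let

$$T_q(x,z)=\int_0^q\sum_{u\in x}\bar\beta(u)\pi_z(u)\prod_{u'\in x\setminus\{u\}}\{1-s\pi_z(u')\}\,ds .$$

By (1),

$$E\{T_q(X_t,z)\mid\Lambda_t\}=\Big\{1-\exp\Big(-q\int\pi_z\Lambda_t\Big)\Big\}\frac{\int\bar\beta\,\pi_z\Lambda_t}{\int\pi_z\Lambda_t}.\tag{4}$$

The trend enters only through the first factor, which tends to one as $q\to\infty$. We therefore extrapolate in $\log q$. Let

$$K=\lceil(\log n)/40\rceil,\qquad\Delta=\sigma e^{-42}K^{-1/2},\qquad L=K\Delta/2,$$

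so that $L$ is of order $\sqrt{\log n}$. These constants are chosen for the proofs and are not meant for practical use.

Let $l_0,\ldots,l_{K-1}$ be the Lagrange polynomials for the nodes $0,-\Delta,\ldots,-(K-1)\Delta$. Let $w$ be the probability density on $[L,2L]$ proportional to $e^{-\ell y/L}$. Define

$$\alpha_k=\int w(y)l_k(y)dy,\qquad\psi(x,z)=\sum_{k=0}^{K-1}\alpha_kT_{\exp(-k\Delta)}(x,z).$$

Write $\hat D_j(z)$ for the first coordinate of $\mathrm{ave}_j\,\psi(X_t,z)$ and $\hat N_j(z)$ for the other $p$ coordinates, and put

$$\hat g_j(z)=\hat N_j(z)/\max\{\hat D_j(z),\,1-\varepsilon\}.\tag{5}$$

The estimator selects the thinnings that make the seasons most alike. That is, $\hat\xi$ minimizes

$$Q(z_1,\ldots,z_d)=\Big\{\sum_{j=1}^d\Big\|\hat g_j(z_j)-\frac1d\sum_{i=1}^d\hat g_i(z_i)\Big\|^2\Big\}^{1/2}\tag{6}$$

subject to $\sum z_j=0$ and $\sum\|z_j\|^2\le B^2$.

## 5 Asymptotics

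Let $\mathcal C_n(\varepsilon)$ be the class of models (3) that satisfy the following assumptions.

**A1.** Given all the $\Lambda_t$s, the $X_t$s are independent and $X_t\sim\mathcal P(\Lambda_t)$.

**A2.** The $Y_t$s are centered, jointly Gaussian, continuous on $R$ and stationary in $t$. Their autocovariance functions satisfy $\sum_{k\in\mathbb Z}\|\gamma_k\|_\infty\le B$.

**A3.** The function $\gamma_0(u,u')-\sigma^2$ is nonnegative definite.

**A4.** The function $\mu$ is continuous, $\|\mu\|_\infty\le B$, and $\|\xi\|\le B$.

**A5.** $\mathrm{ave}_j\,P(X_t=\emptyset)\le\varepsilon$ for $j=1,\ldots,d$.

Assumption A2 allows serial dependence. Assumption A3 says that $Y_t$ is distributed as $\sigma Z+Y'$, where $Z$ is standard Normal and independent of the process $Y'$. It excludes, for instance, noise of rank one with a nonconstant eigenfunction.

Throughout, $C$, $\kappa$ and $n_0$ denote positive constants that depend only on $d,\beta,B,\sigma$, unless stated otherwise. Their values may change between occurrences. Define

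$$r_n(\varepsilon)=\min\big\{1,\ n^{-1/2}+\ell/\sqrt{\log n}\big\}.$$

The first theorem shows that a trend can imitate seasonality of size $r_n(\varepsilon)$.

**Theorem 1.** *For all $n\ge n_0$ and $\varepsilon\in(0,1)$, every test of $\xi=0$ against $\|\xi\|\ge\kappa r_n(\varepsilon)$ has maximal error probabilities over $\mathcal C_n(\varepsilon)$ that add up to at least $1/2$. This remains true if the $Y_t$s are required to be independent, with $\mu$ and the $Y_t$s in the span of $\bar\beta$.*

The mechanism is as follows. Suppose the values of the trend are spread with density proportional to $e^{-\tau c}$. Among days with the same total intensity, those with a high random level are then over-represented, by the same factor at every intensity. If level and shape are correlated, this shifts the observed shapes, and different values of $\tau$ in different seasons produce an apparent seasonality. The exponential density must be cut off on the left. We show that the cut can be hidden at a depth of order $\sqrt{\log n}$, which leaves a proportion $\exp\{-O(\tau\sqrt{\log n})\}$ of nonempty days.

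The second theorem shows that no trend can do more harm than this.

**Theorem 2.** *For all $n\ge n_0$ and $\varepsilon\in(0,1)$,*

$$\sup_{\mathcal C_n(\varepsilon)}E\|\hat\xi-\xi\|\le Cr_n(\varepsilon).$$

*For $\varepsilon\le1/2$ the same bound holds for an estimator that does not depend on $\varepsilon$, obtained by taking $w$ uniform and replacing $1-\varepsilon$ by $1/2$ in (5).*

**Corollary 3.** *The minimax risk $\inf_{\tilde\xi}\sup_{\mathcal C_n(\varepsilon)}E\|\tilde\xi-\xi\|$ is of exact order $r_n(\varepsilon)$, uniformly in $\varepsilon$. Along a sequence $\varepsilon_n$, it is $O(n^{-1/2})$ if and only if $\varepsilon_n=O\{(\log n/n)^{1/2}\}$. It tends to zero if and only if $-\log(1-\varepsilon_n)=o(\sqrt{\log n})$.*

The trends used for Theorem 1 are irregular and reach very high values. The last theorem shows that some loss occurs under any bound on the trend that grows with $n$, and that the loss is due to the covariance being unknown.

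**Theorem 4.** *Fix $\varepsilon\in(0,1)$, allow the constants to depend on it, and let $n\ge n_0$.*

*(i) For $H\ge C$, the minimax risk over the models in $\mathcal C_n(\varepsilon)$ with $\max_tc(t)\le H$ lies between*

$$\kappa\min\big\{n^{-1/2}e^{\kappa H^{2/3}},(\log n)^{-1/2}\big\}\quad\text{and}\quad C\min\big\{n^{-1/2}e^{H},(\log n)^{-1/2}\big\}.$$

*In particular, for $H=H_n$ it is $O(n^{-1/2})$ if and only if $H_n$ is bounded.*

*(ii) If $\gamma_0$ is known, there is an estimator whose risk is at most $Cn^{-1/2}$ for every model in $\mathcal C_n(\varepsilon)$ with that $\gamma_0$.*

The bounds in (i) agree when $H$ is bounded and when $H\ge C(\log n)^{3/2}$. We have not determined the exact order between these ranges. Part (ii) uses the Gaussian shift behind the Palm formula of Coeurjolly et al. (2017).

## Supplementary Material

### S1 Proof of Theorem 1

Let $\zeta$ be the first coordinate of $\beta$, and fix $\nu>0$ with $\sigma^2+\nu^2(1+b)^2\le B$. Consider a single day with log-intensity

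$$c+\sigma Z+\nu\{Z'+Z''\zeta(u)\}.\tag{7}$$

The three variables are jointly Normal with unit variances, $Z$ is independent of $(Z',Z'')$, and $EZ=EZ'=0$. For $\tau\in(0,1/2]$ and small $\delta>0$, we define two laws for the pattern.

- Under $P^0_c$, $EZ''=0$ and $\mathrm{corr}(Z',Z'')=\delta$.
- Under $P^1_c$, $EZ''=\tau\delta\nu$ and $\mathrm{corr}(Z',Z'')=0$.

**Lemma S1.** *There are constants $\delta_0>0$ and $C_2\ge1$ with the following property. For every integer $M\ge1$ and every $\tau\in(0,1/2]$, there is a distribution $\Pi_\tau$ on $(-\infty,CM^2/\tau]$ such that, for $\delta\le\delta_0$, the mixtures $P^i=\int P_c^i\,\Pi_\tau(dc)$ satisfy*

$$\chi^2(P^0,P^1)\le C\delta^2e^{-M^2/2},\qquad P^i(X\ne\emptyset)\ge e^{-C_2M\tau},\quad i=0,1.$$

*Proof.* Fix a measurable set $\mathcal E$ of nonempty patterns, and let $F(c)=P_c^0(\mathcal E)-P_c^1(\mathcal E)$.

*Step 1: an exact identity.* Let $p(x,v)$ be the probability of $\mathcal E$ under $\mathcal P(e^{x+\nu v\zeta})$. Since $p(x,v)\le\min(1,e^{x+\nu b|v|})$, the integral $\bar p(v)=\int p(x,v)e^{-\tau x}dx$ is finite. Fubini's theorem and a change of variable give

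$$\int P^i_c(\mathcal E)e^{-\tau c}dc=E_i\{e^{\tau\sigma Z+\tau\nu Z'}\bar p(Z'')\}=e^{\tau^2(\sigma^2+\nu^2)/2}E\,\bar p(Z+\tau\delta\nu).$$

For $i=1$ the last equality follows from independence. For $i=0$ it holds because tilting by $e^{\tau\nu Z'}$ shifts the mean of $Z''$ by $\tau\delta\nu$. The common value is finite, so

$$\int F(c)e^{-\tau c}dc=0.\tag{8}$$

*Step 2: expansion at low intensities.* Let $\Gamma$ be the ratio of the density of $(Z',Z'')$ under model 0 to its density under model 1. It equals one at $\delta=0$. Its derivative in $\delta$ is bounded by $C(1+Z'^2+Z''^2)\exp\{C\delta_0(Z'^2+Z''^2)\}$. Hence, for small $\delta_0$,

$$E_1|\Gamma-1|^3\le C\delta^3.\tag{9}$$

Since $F(c)=E_1\{(\Gamma-1)\,p(c+\sigma Z+\nu Z',Z'')\}$, it follows that $|F|\le C\delta$.

Let $J$ be the total intensity in (7) when $c=0$. Given the Normal variables, the probability of $\mathcal E$ has the form $\sum_me^{-aJ}(aJ)^mp_m/m!$, where $a=e^c$, $p_m\in[0,1]$ and $p_0=0$. Differentiating in $a$ multiplies by $J$ and replaces $p_m$ by $p_{m+1}-p_m$. The $k$th derivative is therefore bounded by $(2J)^k$.

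By Jensen's inequality, $E_1J^k\le e^{Ck^2}$. Taylor's theorem at $a=0$, the Cauchy–Schwarz inequality and (9) now give numbers $f_1,\ldots,f_M$ and a constant $C_1$ such that

$$\Big|F(c)-\sum_{i=1}^Mf_ie^{ic}\Big|\le\delta\exp\{(M+1)(c+C_1M)\}\quad\text{for all }c.$$

Define $a_k\ge0$ and an operator $\mathcal D$ by

$$\prod_{i=1}^M(1-e^{-3i}y)=\sum_{k=0}^M(-1)^ka_ky^k,\qquad\mathcal DF(c)=\sum_{k=0}^M(-1)^ka_kF(c+3k).$$

As in Richardson extrapolation, $\mathcal D$ annihilates $e^c,\ldots,e^{Mc}$. Also $\sum a_k\le2$. With $L_0=(C_1+4)M$, we obtain

$$|\mathcal DF(c)|\le2\delta\exp\{(M+1)(c+L_0-M)\}.\tag{10}$$

*Step 3: the prior.* The numbers $\tilde a_k=a_ke^{3k\tau}$ are the elementary symmetric functions of $e^{-3(i-\tau)}$, $i=1,\ldots,M$. These quantities add up to less than $1/4$, so $\tilde a_{k+1}\le\tilde a_k/4$. All partial sums of $\Sigma=\sum_{k=0}^M(-1)^k\tilde a_k$ therefore lie in $[3/4,1]$. Let

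$$\omega(c)=\Sigma^{-1}\sum_{k:\,3k\le c+L_0}(-1)^k\tilde a_k .$$

This function vanishes for $c<-L_0$, lies in $[3/4,4/3]$ for $c\ge-L_0$, and equals one for $c\ge-L_0+3M$. Consequently,

$$m=\int\tau e^{-\tau(c+L_0)}\omega(c)dc\in[3/4,\,1+M\tau].$$

Let $c^*$ have density $m^{-1}\tau e^{-\tau(c+L_0)}\omega(c)$. Put $c_0=(\sigma^2+\nu^2)/2$ and $c_1=c_0+M^2/\tau$, and let $\Pi_\tau$ be the law of $\min(c^*,c_1)$.

*Step 4: the distance.* Changing variables term by term and then using (8),

$$\int_{-\infty}^{-L_0}\mathcal DF(c)e^{-\tau c}dc=\Sigma\int F(1-\omega)e^{-\tau c}dc=-\Sigma\int F\omega\,e^{-\tau c}dc .$$

By (10), this gives $|EF(c^*)|\le C\delta e^{-M^2}$. Since $|F|\le C\delta$ and $P(c^*>c_1)\le\frac43e^{-M^2}$, we have

$$|P^0(\mathcal E)-P^1(\mathcal E)|\le C\delta e^{-M^2}.$$

Taking complements extends this bound to all events.

The function $\Gamma_X=dP^0/dP^1-1$ thus satisfies $E_1|\Gamma_X|\le C\delta e^{-M^2}$. It also equals $E_1(\Gamma-1\mid X)$, so $E_1|\Gamma_X|^3\le C\delta^3$ by (9). Hence

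$$\chi^2(P^0,P^1)=E_1\Gamma_X^2\le\big(E_1|\Gamma_X|\,E_1|\Gamma_X|^3\big)^{1/2}\le C\delta^2e^{-M^2/2}.$$

*Step 5: empty days.* Because $\int\zeta=0$, Jensen's inequality gives $J\ge e^{\sigma Z+\nu Z'}$. Hence $P_c^i(X=\emptyset)\le e^{-c}E_iJ^{-1}\le e^{c_0-c}$. Integrating over $c^*\ge c_0$, where $\omega=1$, yields

$$P^i(X\neq\emptyset)\ge m^{-1}e^{-\tau(L_0+c_0)}\Big(1-\frac\tau{1+\tau}-e^{-M^2/\tau}\Big).$$

The last factor is at least $1-3\tau/2\ge e^{-3\tau}$, and $m\le e^{M\tau}$. We may therefore take $C_2=C_1+c_0+8$. ∎

We now prove the theorem. Suppose first that $\ell\ge(\log n/n)^{1/2}$, and let $1\le M\le2\sqrt{\log n}$. For a small constant $\kappa_0$, set

$$\ell'=\min(\ell,C_2M),\qquad\tau=\frac{\ell'}{4C_2M},\qquad\delta=\kappa_0\min\{1,n^{-1/2}e^{M^2/4}\}.$$

Let $\tau_1=2\tau$ and $\tau_j=\tau$ for $j\ge2$. Draw the $c(t)$s independently from $\Pi_{\tau_{j(t)}}$. Under hypothesis $i$, draw the $X_t$s independently from $P^i_{c(t)}$ with parameter $\tau_{j(t)}$.

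Given the trend, hypothesis 0 is model (3) with $\mu=0$ and $\xi=0$. Hypothesis 1 is model (3) with $\mu+\xi_j^T\beta=\tau_j\delta\nu^2\zeta$. For small $\kappa_0$, both satisfy A1–A4. The seasonality under hypothesis 1 and the trend satisfy

$$\|\xi\|=\tau\delta\nu^2\sqrt{1-1/d}\ge\kappa\min(1,\ell/M)\min\{1,n^{-1/2}e^{M^2/4}\},\qquad\max_tc(t)\le CM^3/\ell'.\tag{11}$$

By Lemma S1, the $\chi^2$ distance between the two laws of $(X_1,\ldots,X_n)$ is at most $\exp(C\kappa_0^2)-1$. Their total variation distance is therefore at most $1/4$ for small $\kappa_0$.

It remains to check A5. The variables $P^i_{c(t)}(X\neq\emptyset)$ are independent, lie in $[0,1]$, and have means at least $e^{-\ell'/2}$. Assumption A5 holds if their seasonal averages are at least $e^{-\ell'}$. Since $e^{-\ell'/2}-e^{-\ell'}\ge\ell'e^{-\ell'}/2$, Chebyshev's inequality bounds the probability of failure by $Ce^{2\ell'}/(n\ell'^2)$. This tends to zero uniformly over $(\log n/n)^{1/2}\le\ell'\le2C_2\sqrt{\log n}$, so it is at most $1/8$ under each hypothesis for $n\ge n_0$.

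The maximal error probabilities of any test thus add up to at least $1-1/4-2/8=1/2$. For $M=\lfloor2\sqrt{\log n}\rfloor$, the separation in (11) is at least $\kappa r_n(\varepsilon)$.

Suppose now that $\ell<(\log n/n)^{1/2}$, so that $r_n(\varepsilon)\le2n^{-1/2}$. Use (7) with independent Normal variables and the constant trend $c_0+\log(1/\varepsilon)$, which satisfies A5. Take $EZ''=0$ under the null. Under the alternative, change this to $1/(2\sqrt n)$ in season 1. The Kullback–Leibler divergence between the laws of the latent variables is at most $1/8$, and $\|\xi\|\ge\kappa n^{-1/2}$ under the alternative. Pinsker's inequality completes the proof. ∎

### S2 Proof of Theorem 2

We begin with a lemma on the criterion (6) and a lemma on extrapolation.

**Lemma S2.** *Let $g(\theta)=EG(f_0+\theta^T\beta+Y)$, where $\|f_0\|_\infty\le2B$ and $Y$ is a centered continuous Gaussian process, possibly zero, with variance at most $B$. For any continuous functions $\hat g_j$, a constrained minimizer of (6) satisfies*

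$$\|\hat\xi-\xi\|\le C\eta,\qquad\eta=\max_j\sup_{\|z\|\le B}\|\hat g_j(z)-g(\xi_j-z)\|.$$

*Proof.* Let $\|\theta\|\le2B$ and $f=f_0+\theta^T\beta+Y$. For a unit vector $v$,

$$v^TDg(\theta)v=\frac12\iint\{v^T\beta(u)-v^T\beta(u')\}^2\,Ee^{f(u)+f(u')-2S(f)}\,du\,du'.$$

Two applications of Jensen's inequality bound the expectation below by $\exp\{Ef(u)+Ef(u')-2\log\int Ee^f\}\ge\kappa$. Thus $v^TDg(\theta)v\ge\kappa$, and so $\theta^T\{g(\theta)-g(0)\}\ge\kappa\|\theta\|^2$.

Put $\theta_j=\xi_j-\hat\xi_j$ and $\bar g=\sum g(\theta_j)/d$. Since $\sum\theta_j=0$,

$$\kappa\|\hat\xi-\xi\|^2\le\sum_j\theta_j^T\{g(\theta_j)-\bar g\}\le\|\hat\xi-\xi\|\{Q(\hat\xi)+\sqrt d\,\eta\}.$$

Finally, $Q(\hat\xi)\le Q(\xi)\le\sqrt d\,\eta$. ∎

**Lemma S3.** *We have $\sum\alpha_k=1$ and $\sum|\alpha_k|\le A:=11^K$. If $F(y)=Ef(y+\sigma Z)$ for a real function $f$ with $|f|\le1$, then*

$$\Big|\sum_k\alpha_kF(-k\Delta)-\int wF\Big|\le1/n.$$

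*Proof.* The first claim follows from $\sum l_k=1$. A point $y\in[0,2L]$ is within $2K\Delta$ of every node, so

$$\sum_k|l_k(y)|\le\sum_k\frac{(2K)^{K-1}}{k!\,(K-1-k)!}=\frac{(4K)^{K-1}}{(K-1)!}\le(4e)^K\le A.$$

Next, $F^{(K)}(y)=\sigma^{-K}E\{f(y+\sigma Z)\mathrm{He}_K(Z)\}$, where $\mathrm{He}_K$ is the Hermite polynomial of degree $K$. Hence $|F^{(K)}|\le\sigma^{-K}\sqrt{K!}$. The Lagrange remainder at $y$ is then at most

$$(2K\Delta/\sigma)^K/\sqrt{K!}\le(2\sqrt e\,e^{-42})^K\le e^{-40K}\le1/n.\qquad∎$$

We now prove the theorem. Since $\|\hat\xi-\xi\|\le2B$, we may assume $\ell\le\sqrt{\log n}$. We take $n_0$ large enough that $L\ge b_0+bB$. Let $I_t=\int\Lambda_t$ and $g(\theta)=EG(\mu+\theta^T\beta+Y_1)$, and fix a season $j$.

*Step 1: the mean.* For real $z$ with $\|z\|\le B$, put

$$f_t=\mu+(\xi_j-z)^T\beta+Y_t,\qquad U_t=\log\int\pi_z\Lambda_t=c(t)-b_0+S(f_t).$$

Let $h(y)=1-\exp(-e^y)$ and $W(x)=\int w(y)h(x+y)dy$. By (4), $ET_q(X_t,z)=F_t(\log q)$, where

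$$F_t(y)=E\{h(y+U_t)\,(1,G(f_t)^T)^T\}.$$

Adding $\sigma Z$ to $Y_t$ adds $\sigma Z$ to $U_t$ and leaves $G(f_t)$ unchanged. By A3, Lemma S3 therefore applies to each coordinate of $F_t/b$. It follows that $E\hat D_j(z)$ and $E\hat N_j(z)$ are within $C/n$ of

$$D_j=\mathrm{ave}_j\,EW(U_t)\qquad\text{and}\qquad N_j=\mathrm{ave}_j\,E\{W(U_t)G(f_t)\}.$$

*Step 2: the selection bias.* We have $L+U_t\ge\log I_t$ and $Eh(\log I_t)=P(X_t\ne\emptyset)$. By A5,

$$D_j\ge\mathrm{ave}_j\,Eh(L+U_t)\ge1-\varepsilon.\tag{12}$$

Integration by parts gives

$$0\le W'(x)=w(2L)h(x+2L)-w(L)h(x+L)+(\ell/L)W(x).$$

Since $h\le1$ and $w(2L)=(1-\varepsilon)w(L)$, (12) implies

$$\mathrm{ave}_j\,EW'(U_t)\le(\ell/L)D_j.\tag{13}$$

The derivative of $S$ is a probability measure. For a unit vector $v$, the derivative of $v^TG$ has norm at most $2b$. By (2),

$$|\mathrm{cov}\{W(U_t),v^TG(f_t)\}|\le2bB\,EW'(U_t).$$

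Moreover, $EG(f_t)=g(\xi_j-z)$ for every day of the season. Averaging and using (13), we obtain

$$\|N_j/D_j-g(\xi_j-z)\|\le2bB\,\ell/L.\tag{14}$$

*Step 3: the variance.* To obtain a bound uniform in $z$, we allow $z$ to range over

$$\mathcal Z=\{z\in\mathbb C^p:\|\mathrm{Re}\,z\|<B+1,\ \|\mathrm{Im}\,z\|<1/b\}.$$

On this set, $e^{-2b_0}\le|\pi_z|\le1/e$ and $\mathrm{Re}\,\pi_z\ge|\pi_z|/2$. With $\rho=e^{-2b_0}/4$, it follows that $\mathrm{Re}\,\pi_z\ge\rho$ and $|1-s\pi_z|\le1-\rho s$ for $s\in[0,1]$.

Write

$$\psi(x,z)=\int_0^1a(s)\sum_{u\in x}\bar\beta(u)\pi_z(u)\prod_{u'\in x\setminus\{u\}}\{1-s\pi_z(u')\}ds,\qquad a(s)=\sum_k\alpha_k1\{s\le e^{-k\Delta}\}.$$

Then $|a|\le A$, and $a=1$ on $[0,q_0]$, where $q_0=e^{-2L}$. If $x$ has $m$ points,

$$\|\psi(x,z)\|\le C\int_0^1|a(s)|\,m(1-\rho s)^{m-1}ds\le C\{1+A(1-\rho q_0)^m\}.$$

Hence $E\|\psi(X_t,z)\|^2\le CV_t$, where $V_t=1+A^2Ee^{-\rho q_0I_t}$.

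By (1), the conditional mean of $\psi(X_t,z)$ is

$$\phi_t(Y_t)=\int_0^1a(s)\Big(\int\bar\beta\pi_z\Lambda_t\Big)\exp\Big(-s\int\pi_z\Lambda_t\Big)ds .$$

The derivative of each coordinate has norm at most

$$C\int_0^1|a(s)|I_t(1+sI_t)e^{-\rho sI_t}ds\le C(1+Ae^{-\rho q_0I_t/2}),$$

and the second moment of this bound is at most $CV_t$. We apply A1 to the conditional variances, and (2) to the real and imaginary parts of the conditional means. With sums over the days of season $j$, and using A2,

$$E\Big\|\sum_t\{\psi(X_t,z)-E\psi(X_t,z)\}\Big\|^2\le C\sum_tV_t+C\sum_{t,t'}\|\gamma_{t-t'}\|_\infty\sqrt{V_tV_{t'}}\le C\sum_tV_t.\tag{15}$$

To bound $V_t$, let $y=-\log(\rho q_0)=2L+\log(1/\rho)$. Shifting the variable $Z$ of A3 by $y/\sigma$ and applying the Cauchy–Schwarz inequality gives

$$Ee^{-\rho q_0I_t}=E\big\{e^{-I_t}e^{-yZ/\sigma-y^2/(2\sigma^2)}\big\}\le e^{y^2/(2\sigma^2)}P(X_t=\emptyset)^{1/2}.$$

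Here $y^2/(2\sigma^2)\le K+C$, and $(121e)^K\le Cn^{1/6}$. By A5 and concavity, $\mathrm{ave}_jV_t\le1+Cn^{1/6}\varepsilon^{1/2}$.

The centered sum in (15) is holomorphic on $\mathcal Z$. By the mean-value property, its squared norm at any real $z$ with $\|z\|\le B$ is at most $C$ times the integral of its squared norm over $\mathcal Z$. Together with Step 1, this gives

$$E\sup_{\|z\|\le B}\big(|\hat D_j-D_j|+\|\hat N_j-N_j\|\big)\le C\big(n^{-1/2}+n^{-5/12}\varepsilon^{1/4}\big).\tag{16}$$

*Step 4: conclusion.* Since $D_j\ge1-\varepsilon$ and $\|N_j/D_j\|\le b$,

$$\|\hat g_j-N_j/D_j\|\le\big(\|\hat N_j-N_j\|+b|\hat D_j-D_j|\big)/(1-\varepsilon).\tag{17}$$

Lemma S2, (14), (16) and (17) yield

$$E\|\hat\xi-\xi\|\le C\ell/\sqrt{\log n}+Ce^{\ell}\big(n^{-1/2}+n^{-5/12}\varepsilon^{1/4}\big).$$

There are three cases.

- If $\varepsilon\le n^{-1/3}$, the second term is at most $Cn^{-1/2}$.
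- If $n^{-1/3}<\varepsilon\le1/2$, it is at most $C(n^{-1/2}+n^{-1/6}\varepsilon)$, and $\varepsilon\le\ell$.
- If $\varepsilon>1/2$, it is at most $Ce^{\sqrt{\log n}}n^{-5/12}\le C\ell/\sqrt{\log n}$.

In each case the risk is at most $Cr_n(\varepsilon)$.

Finally, let $\varepsilon\le1/2$ and let $w$ be uniform. Then $W'(x)=\{h(x+2L)-h(x+L)\}/L$, so (12) gives $\mathrm{ave}_jEW'(U_t)\le\varepsilon/L\le2(\ell/L)D_j$ in place of (13). Inequality (17) holds with $1/2$ in place of $1-\varepsilon$, and the rest of the argument is unchanged. ∎

### S3 Proofs of Corollary 3 and Theorem 4

Given an estimator $\tilde\xi$ and a separation $s$, consider the test that rejects $\xi=0$ when $\|\tilde\xi\|\ge s/2$. By Markov's inequality, each of its error probabilities is at most $2/s$ times the maximal risk. If the errors add up to at least $1/2$, the maximal risk is therefore at least $s/8$. Corollary 3 now follows from Theorems 1 and 2.

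For the lower bound in Theorem 4(i), we use (11). Since $\varepsilon$ is fixed, the trends there are bounded by $C_3M^3$ for some constant $C_3$. Take

$$M=\min\big\{\lfloor(H/C_3)^{1/3}\rfloor,\ \lfloor2\sqrt{\log n}\rfloor\big\}.$$

The separation is then at least $\kappa\min\{(\log n)^{-1/2},n^{-1/2}e^{M^2/5}\}$. If the first term attains the minimum defining $M$, then $M\ge\kappa H^{1/3}$. Otherwise $n^{-1/2}e^{M^2/5}\ge1$ for $n\ge n_0$. In both cases the stated bound follows.

The upper bound $C(\log n)^{-1/2}$ is Theorem 2. For the other two upper bounds, replace $\psi$ by

$$\psi^*(x,z)=\int_0^1\sum_{u\in x}\bar\beta(u)\pi_z(u)\prod_{u'\in x\setminus\{u\}}\{1-s\,k(u,u')\}\,ds,$$

with $k=0$ in case (i), and $k(u,u')=\exp\{-\gamma_0(u,u')-B\}\in[e^{-2B},1]$ in case (ii).

Let $v_0(u)=\gamma_0(u,u)$. Tilting by $e^{Y_t(u)}$ shifts the mean of $Y_t$ by $\gamma_0(u,\cdot)$. In case (ii), therefore,

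$$E\Big[e^{Y_t(u)}\exp\Big\{-s\int k(u,u')\Lambda_t(u')du'\Big\}\Big]=e^{v_0(u)/2}\,E\exp(-se^{-B}I_t).$$

The last expectation does not depend on $u$. In case (i) the left side is simply $e^{v_0(u)/2}$.

By (1), in both cases $E\psi^*(X_t,z)$ is a positive multiple of $\int\bar\beta\exp\{\mu+v_0/2+(\xi_{j(t)}-z)^T\beta\}$. Hence, exactly,

$$E\hat N_j(z)/E\hat D_j(z)=G\{\mu+v_0/2+(\xi_j-z)^T\beta\},$$

and Lemma S2 applies with $f_0=\mu+v_0/2$ and $Y=0$.

Since $k\le1$, the first coordinate of $\psi^*(x,z)$ is at least $e^{-2b_0}$ for real $z$ and nonempty $x$. Thus $E\hat D_j\ge e^{-2b_0}(1-\varepsilon)$, and we use this threshold in (5) and (17).

It remains to bound the variance for $z\in\mathcal Z$. In case (ii), $\psi^*$ and the derivative of its conditional mean are bounded by $C$. This follows from the calculation in Step 3 of Section S2 with $a\equiv1$ and $\rho=e^{-2B}$. The left side of (15) is then at most $Cn$.

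In case (i), $\psi^*(x,z)=\sum_{u\in x}\bar\beta(u)\pi_z(u)$. Its expected conditional variance is at most $CEI_t\le Ce^H$. Also,

$$|\mathrm{cov}\{\Lambda_t(u),\Lambda_{t'}(u')\}|=E\Lambda_t(u)\,E\Lambda_{t'}(u')\,\big|e^{\gamma_{t'-t}(u,u')}-1\big|\le Ce^{2H}\|\gamma_{t'-t}\|_\infty .$$

The left side of (15) is then at most $Ce^{2H}n$.

The mean-value argument, (17) and Lemma S2 give risks of at most $Ce^Hn^{-1/2}$ in case (i) and $Cn^{-1/2}$ in case (ii). ∎
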